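# Sharing the Auxiliary Variables in Linear Matrix Inequality Formulations of Multiband Spectral Masks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectral mask with $m$ bands on a response of degree $n$ can be enforced exactly by linear matrix inequalities (LMIs). The formulation of Davidson, Luo and Sturm and its band-by-band refinements use on the order of $mn^2$ auxiliary variables. We show that the bands can share these variables. For real filters and $n\ge2$, every fixed piecewise constant mask has an exact LMI formulation with at most $350n^2$ auxiliary variables, however many bands it has. Quadratic growth in $n$ is necessary for each strictly feasible mask of this kind. When the upper and lower levels are themselves design variables, the dependence on $m$ cannot be removed. The minimum is then of order $n(n+m)$ for $n\ge6$, and it is asymptotic to $mn$ as $n$ and $m/n$ tend to infinity. We also determine the order of the minimum for adjustable polynomial bounds. The lower bounds apply to LMIs of every matrix size. The constructions use matrices whose size depends on the mask and is not estimated.

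**Keywords:** FIR filter design; spectral masks; linear matrix inequalities; lower bounds

## I. Introduction

A multiband specification for a real finite impulse response (FIR) filter confines a cosine polynomial of degree $n$ between given bounds. This polynomial may be the amplitude response of an odd-length symmetric filter or the power spectrum of a general one. In the variable $x=\cos\theta$, the specification reads

$$L_i(x)\le p(x)\le U_i(x)\qquad\text{for all }x\in[a_i,b_i],\quad i=1,\dots,m, \tag{1}$$

where $\deg p\le n$ and $-1\le a_1<b_1\le a_2<\dots<b_m\le1$. An *LMI formulation* of a set $\mathcal C\subseteq\mathbb R^s$ is a description

$$\mathcal C=\{\xi \mid A(\xi,z)\succeq0\text{ for some }z\in\mathbb R^a\}, \tag{2}$$

where $A$ is an affine function whose values are real symmetric matrices of any size. This covers equations, Hermitian LMIs and systems of LMIs. We write $\nu(\mathcal C)$ for the least possible number $a$ of auxiliary variables.

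Davidson, Luo and Sturm [1] formulated (1) exactly by attaching one or two Gram matrices to each inequality. With the smaller Gram matrices of [2–4], this approach uses $2m\lfloor n^2/4\rfloor$ auxiliary variables. The generalized Kalman–Yakubovich–Popov lemma [5] also assigns separate multipliers to each band. Its extension in [6] treats one inequality on a union of intervals, with multipliers that grow with the number of intervals. Specialized algorithms [3, 7] reduce the computational cost of the auxiliary variables, but do not address how many a description needs. In the other direction, the lower bounds of [8–11] concern matrix size. They do not limit $\nu$ when that size is unrestricted.

This paper determines how $\nu$ depends on the number of bands. For a fixed piecewise constant mask, it is at most $350n^2$ (Theorem 3). If instead all the $L_i$ and $U_i$ are design variables of degree at most $r<n$, then for $n\ge6$

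$$\nu=\Theta\big(n^2+mn(r+1)\big)$$

(Theorem 4). When $r+1\ll n\ll m(r+1)$, the bounds agree to leading order, and each adjustable coefficient of the mask costs asymptotically $n/2$ auxiliary variables.

The construction has two parts. First, we modify the Gram formulation so that it tolerates large errors in its auxiliary variables, provided the errors satisfy $O(n)$ linear equations for each contact between the response and the mask (Theorem 1). Second, we generate the variables of all the bands from one common vector, which need only satisfy those equations.

The first part is related to the Toeplitz inner approximations of Ait Rami and Henrion [12], which certify strictly positive polynomials without auxiliary variables. Exactness requires us to handle zeros as well. The lower bounds draw on the factorizations and chains of faces of Gouveia, Parrilo and Thomas [8], the prescribed zeros used by Fawzi [9] and Averkov [10], and Scheiderer's evaluation of certificates at two independent points [11].

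We use the following notation. The space of real polynomials of degree at most $k$ is $\mathcal P_k$, with the maximum norm on $[-1,1]$. Those that are non-negative on $[-1,1]$ form $\mathcal P_k^+$. For $f\in\mathcal P_n$, $e(f)$ is the number of zeros in $[-1,1]$ counted with multiplicity, and $e(0):=n+1$. Vectors have the Euclidean norm and matrices the operator norm. Throughout, $n\ge2$.

## II. Gram Matrices and Their Factors

This section describes the freedom in the choice of a Gram matrix and isolates the factor of a polynomial that carries its zeros.

We index vectors and matrices by the integers, padding finite ones with zeros. Let $S$ be the forward shift and $\mathbf 1$ the all-ones sequence. Let $\mathcal S_k$ be the symmetric matrices supported on the indices $0,\dots,k$, and let $I_k$ be the identity on those indices. A finitely supported symmetric $X$ determines a polynomial $\langle X\rangle$ in $t=\cos\theta$ by

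$$\langle X\rangle(\cos\theta):=\sum_{a,b}X_{ab}\cos\big((a-b)\theta\big).$$

This polynomial is non-negative on $[-1,1]$ if $X\succeq0$. It is zero exactly when every diagonal of $X$ sums to zero.

For $q\in\mathbb R^{e+1}$, put $T_q:=\sum_iq_iS^i$ and $\phi_q:=\langle qq^{\mathrm T}\rangle$. Then

$$\langle T_qXT_q^{\mathrm T}\rangle=\phi_q\,\langle X\rangle .$$

In particular, $\Delta:=(I-S)/\sqrt2$ corresponds to the factor $1-t$. We call $q$ *even* if $q_{e-i}=q_i$ for all $i$, and *odd* if $q_{e-i}=-q_i$ for all $i$. The unit vectors that are even or odd form the set $\mathcal Q_e$. Finally, define

$$\mathcal G_k:=\{X\in\mathcal S_k\mid X_{k-a,k-b}=X_{ab}\},\qquad \mathcal N_k:=\{X\in\mathcal G_k\mid\langle X\rangle=0\},$$

and let $\mathcal V_k$ be the space of even vectors in $\mathbb R^{k+1}$ whose entries sum to zero.

**Proposition 1 (Fejér–Riesz; see [4]):** Every $f\in\mathcal P_k^+$ equals $\phi_q$ for some $q\in\mathbb R^{k+1}$.

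Averaging $qq^{\mathrm T}$ with its reversal gives a positive semidefinite $X\in\mathcal G_k$ with $\langle X\rangle=f$. For any such $X$, the trace is the mean of $f(\cos\theta)$ and $\mathbf 1^{\mathrm T}X\mathbf 1=f(1)$. Hence

$$\|X\|\le\|f\|,\qquad\|X\mathbf 1\|^2\le\|f\|\,f(1). \tag{3}$$

**Lemma 1:** Let $k\ge1$.

1. $\dim\mathcal N_k=\lfloor k^2/4\rfloor$. For $q\in\mathcal Q_e$ with $e\le k$, the map $U\mapsto T_qUT_q^{\mathrm T}$ embeds $\mathcal N_{k-e}$ in $\mathcal N_k$ with codimension at most $ek/2$.
2. The map $U\mapsto U\mathbf 1$ takes $\mathcal N_k$ onto $\mathcal V_k$ and has kernel $\Delta\mathcal N_{k-1}\Delta^{\mathrm T}$. We fix a linear right inverse $\lambda_k$.
3. Every $U\in\mathcal N_k$ can be written as $U=\Delta Y_1\Delta^{\mathrm T}+\Delta Y_2+Y_2^{\mathrm T}\Delta^{\mathrm T}$. Here $Y_1\in\mathcal N_{k-1}$, while $Y_2$ is supported on rows $0,\dots,k-1$ and columns $0,\dots,k$ and has zero diagonal sums. Moreover, $\|Y_1\|\le C\|U\|$ and $\|Y_2\|\le C\|U\mathbf 1\|$, where $C$ depends only on $k$.
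4. There is a linear map $\Gamma:\mathcal P_k\to\mathcal G_k$ with $\langle\Gamma f\rangle=f$ and $\|(\Gamma f)\mathbf 1\|\le|f(1)|$.

*Proof.* 1) The members of $\mathcal G_k$ are the symmetric matrices that preserve the even and odd subspaces. These subspaces have dimensions $\lfloor k/2\rfloor+1$ and $\lceil k/2\rceil$, so $\dim\mathcal G_k=\lfloor(k+2)^2/4\rfloor$. The Toeplitz members already give all of $\mathcal P_k$, which yields $\dim\mathcal N_k$. Convolution with $q$ is injective on finite sequences and commutes with reversal up to sign. The codimension bound follows from $\dim\mathcal N_k-\dim\mathcal N_{k-1}=\lfloor k/2\rfloor$.

2) The image lies in $\mathcal V_k$, which has dimension $\lfloor k/2\rfloor$. If $U\mathbf 1=0$, then $U=\Delta Y\Delta^{\mathrm T}$ for a unique $Y\in\mathcal S_{k-1}$. Uniqueness gives $Y\in\mathcal G_{k-1}$, and $(1-t)\langle Y\rangle=0$ gives $Y\in\mathcal N_{k-1}$. Counting dimensions proves surjectivity.

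3) Let $U':=\lambda_k(U\mathbf 1)$, so that $U-U'=\Delta Y_1\Delta^{\mathrm T}$ by part 2. Define $D_{ab}:=\sum_{s\ge0}U'_{a-s,b-s}$. Then $D\in\mathcal S_{k-1}$ and $U'=D-SDS^{\mathrm T}$. The symmetry of $U'$ under reversal gives $D_{k-1-a,k-1-b}=-D_{ab}$. As $D$ is symmetric, its diagonal sums vanish. Take $Y_2:=D(I+S)^{\mathrm T}/\sqrt2$. The norm bounds hold because $Y_1$ is linear in $U$ and $Y_2$ is linear in $U\mathbf 1$.

4) Write $f=f(1)+(1-t)u$ and let $Y\in\mathcal G_{k-1}$ be Toeplitz with $\langle Y\rangle=u$. Put $\Gamma f:=f(1)I_k/(k+1)+\Delta Y\Delta^{\mathrm T}$. **Q.E.D.**

**Lemma 2:** Let $0\ne f^0\in\mathcal P_n^+$ and $e=e(f^0)$. There is a $c>0$ such that every $f\in\mathcal P_n^+$ sufficiently near $f^0$ satisfies $f\ge c\,\phi_q$ on $[-1,1]$ for some $q\in\mathcal Q_e$. If $f^0(1)>0$, we may also require that $q$ be even and $|\mathbf 1^{\mathrm T}q|\ge c$.

*Proof.* Write $f^0=g^0u^0$, where $g^0$ is monic of degree $e$ and carries the zeros in $[-1,1]$. The factors are coprime, so multiplication of a monic polynomial of degree $e$ by a member of $\mathcal P_{n-e}$ has an invertible derivative at $(g^0,u^0)$. Thus every nearby $f$ equals $gu$ with $(g,u)$ near $(g^0,u^0)$. In particular, $|u|$ is bounded below on $[-1,1]$.

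One of $\pm g$ is non-negative there, so it equals some $\phi_v$. Splitting $v$ into its even and odd parts gives $\phi_v=\phi_{v_+}+\phi_{v_-}$. The number $\|v\|^2$ is the mean of $|g(\cos\theta)|$, which is bounded above and away from zero. Normalizing the longer of $v_\pm$ proves the first claim. If $f^0(1)>0$, normalize $v_+$ instead and use $(\mathbf 1^{\mathrm T}v_+)^2=|g(1)|$. **Q.E.D.**

## III. An LMI That Tolerates Errors in Its Variables

We now construct an LMI that remains feasible under a large class of perturbations of a Gram matrix. The device is to average shifted copies of that matrix. This preserves the polynomial represented, while almost cancelling any perturbation with zero diagonal sums.

Fix a power of two $K<n$. Put $d_0:=0$ and $d_k:=2^{k-1}$ for $1\le k\le\rho$, where $d_\rho=K$. For $0\le e\le K$, let $k(e)$ be the least $k$ with $d_k\ge e$.

Let $\delta>0$ and $\delta':=\delta/(n+1)$. Suppose that $f\in\mathcal P_n$, $q\in\mathcal Q_e$ with $e\le K$, and $\sigma\ge0$ satisfy

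$$f\ge\delta\,(\sigma+1-t)\,\phi_q\quad\text{on }[-1,1]. \tag{4}$$

By Proposition 1 we can choose $X^0\in\mathcal G_n$ with

$$\langle X^0\rangle=f,\qquad X^0\succeq\delta'\,T_q\big(\sigma I_{n-e}+\Delta I_{n-e-1}\Delta^{\mathrm T}\big)T_q^{\mathrm T}, \tag{5}$$

because the matrix on the right lies in $\mathcal G_n$ and represents a polynomial that is at most $f$.

**Theorem 1:** For all $\delta,R>0$ there is a linear, symmetric-matrix-valued function $F(X,H)$ of $X\in\mathcal G_n$ and $H=(H_0,\dots,H_\rho)$, $H_k\in\mathcal S_{d_k}$, with the following properties.

(a) If $F(X,H)\succeq0$, then $\langle X\rangle\in\mathcal P_n^+$.

(b) If $X\succeq0$, then $F(X,0)\succeq0$.

(c) Let $X^0$ satisfy (5) and put $T=T_q$. Then $F(X,H)\succeq0$ whenever

$$X=X^0+TUT^{\mathrm T},\qquad U\in\mathcal N_{n-e},\quad\|U\|\le R,\quad\|U\mathbf 1\|\le R\sqrt\sigma, \tag{6}$$

and

$$H_k=0\ \ (k<k(e)),\qquad H_k=TE_kT^{\mathrm T}\ \ (k\ge k(e)), \tag{7}$$

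where $E_k\in\mathcal S_{d_k-e}$, $\|E_k\|\le R$ and $E_{k(e)}\succeq I_{d_{k(e)}-e}$.

*Proof.* We shall choose $\eta\in(0,1/2]$ and then an integer $N\ge2n$. Let the weights $w_0,\dots,w_{N-n}$ sum to one and be proportional to $\min(s+1,N-n+1-s)$. Set $w_s=0$ for other $s$. Each nonzero weight is at least $N^{-2}$, and $|w_{s+1}-w_s|\le16N^{-2}$ for all $s$. Define

$$\mathsf B(Y):=\sum_sw_sS^sYS^{-s},\qquad\mathsf A_k(Y):=\frac1{N-d_k}\sum_{s=0}^{N-d_k-1}S^sYS^{-s}.$$

These maps preserve $\langle\cdot\rangle$ and positive semidefiniteness. They commute with left and right multiplication by $T$, $\Delta$ and their transposes. Set

$$F(X,H):=\mathsf B\Big(X-\sum_k\eta^{k+1}\Delta H_k\Delta^{\mathrm T}\Big)+\sum_k\eta^{k+1}\Delta\,\mathsf A_k(H_k)\,\Delta^{\mathrm T}\in\mathcal S_N .$$

Then $\langle F(X,H)\rangle=\langle X\rangle$, which proves (a). Part (b) is immediate.

For (c), let $Y$ be any matrix supported on $0,\dots,n$. Both averages of $Y$ have at most $2n+1$ nonzero diagonals, so entrywise estimates give norm estimates. In particular, $\|\mathsf A_k(Y)\|\le C\|Y\|/N$, where $C$ depends only on $n$. If $Y$ has zero diagonal sums, then

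$$[\mathsf B(Y)]_{ab}=\sum_{c=0}^n(w_{a-c}-w_a)\,Y_{c,\,c+b-a},\qquad\text{so}\qquad\|\mathsf B(Y)\|\le C\|Y\|/N^2. \tag{8}$$

Choose $\eta$ so that $2R\eta\le\delta'$ and $4CR\eta\le1$. For a finitely supported vector $v$, put

$$v_0:=I_{N-e}T^{\mathrm T}v,\qquad v_1:=I_{N-e-1}\Delta^{\mathrm T}T^{\mathrm T}v .$$

We split $v^{\mathrm T}F(X,H)v$ into three terms.

First, $\sum_k\eta^{k+1}E_k\preceq\delta'I_{n-e-1}$ and $\mathsf B(I_{n-e})\succeq N^{-2}I_{N-e}$. Hence (5) gives

$$v^{\mathrm T}\mathsf B\Big(X^0-\sum_k\eta^{k+1}\Delta H_k\Delta^{\mathrm T}\Big)v\ge\frac{\delta'\sigma}{N^2}\|v_0\|^2 .$$

Second, Lemma 1(3), (6) and (8) give

$$\big|v^{\mathrm T}\mathsf B(TUT^{\mathrm T})v\big|\le\frac{C_1}{N^2}\Big(\|v_1\|^2+\sqrt\sigma\,\|v_0\|\|v_1\|\Big)\le\frac{\delta'\sigma}{N^2}\|v_0\|^2+\frac{C_2}{N^2}\|v_1\|^2,$$

where $C_1$ and $C_2$ depend only on $n$, $\delta$ and $R$.

Third, each $\mathsf A_k(E_k)$ lies in $\mathcal S_{N-e-1}$, and $\mathsf A_{k(e)}(E_{k(e)})\succeq I_{N-e-1}/N$. Therefore

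$$\sum_k\eta^{k+1}v^{\mathrm T}\Delta\mathsf A_k(H_k)\Delta^{\mathrm T}v\ge\frac{\eta^{k(e)+1}(1-2CR\eta)}N\|v_1\|^2\ge\frac{\eta^{\rho+1}}{2N}\|v_1\|^2 .$$

The sum of the three terms is non-negative once $N\ge2C_2\eta^{-\rho-1}$. **Q.E.D.**

The number of variables in $F$ does not depend on $\delta$ or $R$. We may therefore first decide how the variables are shared, then bound the errors that sharing causes, and only then choose $F$.

## IV. Sharing the Variables Among the Bands

We first show that a common vector can serve many constraints when few equations are imposed at any one time. This leads to a general bound in Theorem 2 and, with one further idea, to the result for fixed masks in Theorem 3.

**Lemma 3:** Let $W$ be a finite-dimensional normed space. For $1\le e\le n+1$, let $\iota_q:W_e\to W$ be injective linear maps that depend polynomially on $q$, where $q$ ranges over a compact semialgebraic set of dimension at most $e$. Put $c_e:=\dim W-\dim W_e$.

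For any integers $M$ and $D$ there are linear maps $\Phi_1,\dots,\Phi_M:\mathbb R^D\to W$ and a constant $C$ with the following property. Given $J\subseteq\{1,\dots,M\}$, types $e_j$ with $\sum_{j\in J}(c_{e_j}+e_j)\le D$, parameters $q_j$ of those types, and targets $y_j\in W$, the equations

$$\Phi_jz=y_j+\iota_{q_j}u_j,\qquad j\in J,$$

have a solution with $\|z\|,\|u_j\|\le C\max_j\|y_j\|$.

*Proof.* Fix $J$ and the types, and let $c=\sum_jc_{e_j}$. For fixed parameters, $\Phi=(\Phi_i)$ induces a map from $\mathbb R^D$ to the $c$-dimensional space $\bigoplus_jW/\iota_{q_j}W_{e_j}$. Those $\Phi$ for which this map is not onto form a set of codimension at least $D-c+1$. This exceeds the total dimension of the parameters. Hence the semialgebraic set of $\Phi$ that fail for some parameters has positive codimension.

There are finitely many choices of $J$ and the types, so one $\Phi$ works for all of them. The surjection $(z,u)\mapsto(\Phi_jz-\iota_{q_j}u_j)_j$ depends continuously on parameters in a compact set. Its pseudo-inverse is therefore bounded. **Q.E.D.**

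**Theorem 2:** Let $K<n$ be a power of two and let $\mathcal B\subset(\mathcal P_n^+)^M$ be compact. Suppose that every $(f_1,\dots,f_M)\in\mathcal B$ has $\sum_ie(f_i)\le\kappa$, and has $e(f_i)>K$ for at most $\chi$ indices. Then there is a convex cone $\mathcal C$ with $\mathcal B\cup\{0\}\subseteq\mathcal C\subseteq(\mathcal P_n^+)^M$ and

$$\nu(\mathcal C)\le\kappa\,(n/2+6K+3)+5\chi n^2+1 .$$

*Proof.* Apply Lemma 3 to $W:=\mathcal N_n\times\mathcal S_{d_1}\times\dots\times\mathcal S_{d_\rho}$. For $e>K$ take $W_e=\{0\}$, so that $c_e\le n^2/4+4K^2\le5n^2$. For $1\le e\le K$ and $q\in\mathcal Q_e$, take

$$W_e:=\mathcal N_{n-e}\times\prod_{k>k(e)}\mathcal S_{d_k-e}.$$

Let $\iota_q$ apply $Y\mapsto T_qYT_q^{\mathrm T}$ to each component and put zeros in positions $1,\dots,k(e)$.

Position $k$ contributes at most $e(d_k+2)\le3ed_k$ to the codimension. For $k\le k(e)$ this holds because $d_k+1\le2e$. Together with Lemma 1(1), we get $c_e\le e(n/2+6K)$. We may thus use

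$$D:=\lfloor\kappa(n/2+6K+1)+5\chi n^2\rfloor . \tag{9}$$

The auxiliary variables are $z\in\mathbb R^D$ and the coefficients of a polynomial $\omega$ of degree at most $2\kappa$. For $i=1,\dots,M$, set

$$(Z_i,H_{i1},\dots,H_{i\rho}):=\Phi_iz,\qquad H_{i0}:=\omega(i),$$

and impose $F(\Gamma f_i+Z_i,H_i)\succeq0$. These homogeneous LMIs define a cone $\mathcal C$, which lies in $(\mathcal P_n^+)^M$ by Theorem 1(a).

It remains to choose $\delta$ and $R$ so that $\mathcal B\subseteq\mathcal C$. By Lemma 2 and compactness, there are finitely many neighborhoods covering $\mathcal B$, with centers in $\mathcal B$, and one $\delta>0$ with the following property. If $(f_i)\in\mathcal B$ lies in the neighborhood of $(f_i^0)$ and $e_i:=e(f_i^0)\le K$, then (4) holds for $f_i$ with $\sigma=1$ and some $q_i\in\mathcal Q_{e_i}$. Choose $X_i^0$ as in (5). If $e_i>K$, let $X_i^0\in\mathcal G_n$ be any positive semidefinite matrix representing $f_i$.

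Let $J:=\{i\mid e_i\ge1\}$ and

$$\omega(y):=\prod_{j\in J}(y-j)^2 . \tag{10}$$

For $j\in J$, take the target whose first component is $X_j^0-\Gamma f_j$. If $e_j\le K$, put $T_{q_j}I_{d_{k(e_j)}-e_j}T_{q_j}^{\mathrm T}$ in position $k(e_j)$. All remaining components are zero. The targets are uniformly bounded by (3), so Lemma 3 supplies a uniformly bounded solution.

If $e_i>K$, Theorem 1(b) applies. If $1\le e_i\le K$, then (6) and (7) hold with a uniform $R$. If $e_i=0$, we may take $T=I$, and (6) and (7) require only boundedness and $\omega(i)\ge1$. With $F$ chosen for this $\delta$ and $R$, every LMI holds. **Q.E.D.**

Theorem 2 alone does not settle the case of a fixed mask. A response can touch arbitrarily many corners of a staircase, and then $\kappa$ grows with $m$. The factor $\sqrt\sigma$ in (6) lets us accommodate all these contacts without imposing equations for each of them.

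**Theorem 3:** Let all the $L_i$ and $U_i$ be given constants, and let $\mathcal F_n$ be the set of $p\in\mathcal P_n$ satisfying (1). Then $\nu(\mathcal F_n)\le350n^2$.

*Proof.* The set $\mathcal F_n$ is compact, and we may assume it is nonempty. Take the power of two $K\in[n/2,n)$. Cut each band at its midpoint and map each half affinely onto $[-1,1]$, sending the original band edge to $t=1$. Then (1) becomes a list of constraints $f_i\in\mathcal P_n^+$, each $f_i$ being affine in $p$. A point lies in at most two half-bands, and each half-band carries two constraints.

*Step 1: the extreme levels.* Consider the lower constraints at the level $L_{\max}:=\max_iL_i$. They are homogeneous in $p-L_{\max}$. Normalize this polynomial to norm one and apply Theorem 2 with $\kappa=2n$ and $\chi=4$. This enforces these constraints exactly with at most $33n^2+6n+1$ variables. Treat the upper constraints at the level $\min_iU_i$ in the same way.

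Number the remaining constraints $1,\dots,M$. None of their $f_i$ vanishes identically at a feasible $p$. Let $s_i(p):=f_i(1)$ be the slack at the band edge.

*Step 2: the formulation.* We use Lemma 3 twice, both times with $W_e=\{0\}$ for $e>K$.

The maps $\Phi_i$ are constructed as in Theorem 2, with $\mathcal N_{n-1}$ and $\mathcal N_{n-1-e}$ in place of $\mathcal N_n$ and $\mathcal N_{n-e}$. We take $\kappa=12n$ and $\chi=24$ in (9).

The maps $\Psi_i:\mathbb R^{24n}\to\mathcal V_n$ correspond to the embeddings $T_q:\mathcal V_{n-e}\to\mathcal V_n$ for even $q\in\mathcal Q_e$. Here $c_e\le e$ for all $e$, since $K\ge n/2$.

Because $s_i$ is affine, there is a linear map $\Theta_i$ on $\mathbb R^{n+2}\otimes\mathbb R^{24n}$ such that

$$\Theta_i\big((1,p^0)\otimes z'\big)=s_i(p^0)\,\Psi_iz'\qquad\text{for all }p^0\in\mathcal P_n,\ z'\in\mathbb R^{24n}.$$

The auxiliary variables are $z$, an unrestricted tensor $P\in\mathbb R^{n+2}\otimes\mathbb R^{24n}$, a $\mathcal V_n$-valued polynomial $g$ of degree less than $12n$, and a scalar polynomial $\omega$ of degree at most $24n$. Set

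$$(Z_i,H_{i1},\dots,H_{i\rho}):=\Phi_iz,\qquad H_{i0}:=\omega(i),\qquad y_i:=\Theta_iP+g(i),$$

$$X_i:=\Gamma f_i+\lambda_n(y_i)+\Delta Z_i\Delta^{\mathrm T},$$

and impose $F(X_i,H_i)\succeq0$. As $\langle X_i\rangle=f_i$, these LMIs imply the constraints. Including Step 1, the number of variables is at most

$$(198n^2+12n)+24n(n+2)+6n^2+(24n+1)+2(33n^2+6n+1)\le350n^2 .$$

We must show that, for suitable $\delta$ and $R$, the LMIs are feasible at every $p\in\mathcal F_n$.

*Step 3: the constraints that receive equations.* Fix $p^0\in\mathcal F_n$, with slack polynomials $f_i^0$, and put $e_i:=e(f_i^0)$. Call $i$ *singular* if $f_i^0$ has a multiple zero in $[-1,1]$. Every $t<1$ corresponds to an interior point of a band. So a nonsingular $f_i^0$ has either no zero in $[-1,1]$ or just a simple zero at $t=1$.

If $p^0$ is constant, no index is singular. Otherwise, Rolle's theorem places at least $e_i-1\ge e_i/2$ zeros of the derivative of $p^0$ in the half-band of each singular $i$. Thus the singular indices have $\sum e_i\le8n$.

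By interpolation, there is a $\gamma>0$ such that every $h\in\mathcal P_n$ satisfies $|h|<\gamma\|h\|$ at no more than $n$ band edges. For $p=p^0+h\in\mathcal F_n$ near $p^0$, let $J$ consist of the singular indices together with those $i$ for which $s_i(p^0)=0$ and $s_i(p)<\gamma\|h\|$. There are at most $4n$ indices of the second kind, and the nonsingular ones have $e_i=1$. Consequently

$$|J|\le\sum_{j\in J}e_j\le12n .$$

Split $J$ into $J_0$, where $s_j(p^0)=0$, and $J_1$, where $s_j(p^0)>0$.

On a small enough neighborhood of $p^0$, and for a small enough $\delta$, the following statements hold.

- For $j\in J$ with $e_j\le K$, Lemma 2 gives (4) with $\sigma=1$ and some $q_j\in\mathcal Q_{e_j}$. If $j\in J_1$, then $q_j$ is even and $|\mathbf 1^{\mathrm T}q_j|\ge\delta$.
- For $i\notin J$, (4) holds with $q=1$ and $\sigma=s_i(p)$. Indeed, either $f_i^0>0$, or $f_i=s_i(p)+(1-t)u$ with $u$ near a strictly positive polynomial.
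- If $s_i(p^0)>0$, then $s_i(p)\ge\delta$.

Cover $\mathcal F_n$ by finitely many such neighborhoods and take the least $\delta$. Choose $X_i^0$ as in (5), except that for $j\in J$ with $e_j>K$ we take any positive semidefinite $X_j^0\in\mathcal G_n$ representing $f_j$. Below, all bounds are uniform in $p$ and independent of $R$.

*Step 4: solving the equations.* For $j\in J$, put $Z_j^0:=X_j^0-\Gamma f_j\in\mathcal N_n$. If $j\in J_0$, then $s_j(p)=O(\|h\|)$. Hence $\|Z_j^0\mathbf 1\|=O(\|h\|^{1/2})$ by (3) and Lemma 1(4). Let $g$ be the Lagrange interpolant with $g(j)=Z_j^0\mathbf 1$ on $J_0$ and $g(j)=0$ on $J_1$. Then

$$\|g(i)\|=O(\|h\|^{1/2}),\qquad i=1,\dots,M. \tag{11}$$

By Lemma 3 there are bounded $z'$ and $u_j\in\mathcal V_{n-e_j}$ with

$$s_j(p^0)\Psi_jz'=Z_j^0\mathbf 1+T_{q_j}u_j,\qquad j\in J_1 .$$

Here and below, terms containing $T_{q_j}$ are absent when $e_j>K$. Set $P:=(1,p^0)\otimes z'$. Put $U_j':=\lambda_{n-e_j}(u_j)/\mathbf 1^{\mathrm T}q_j$ on $J_1$ and $U_j':=0$ on $J_0$. These matrices are bounded, and

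$$y_j=\big(Z_j^0+T_{q_j}U_j'T_{q_j}^{\mathrm T}\big)\mathbf 1,\qquad j\in J.$$

By Lemma 1(2),

$$Z_j^0+T_{q_j}U_j'T_{q_j}^{\mathrm T}-\lambda_n(y_j)=\Delta\hat Z_j\Delta^{\mathrm T}$$

for a bounded $\hat Z_j\in\mathcal N_{n-1}$. Choose $z$ by Lemma 3, with $\hat Z_j$ as the first component of the target and the other components as in Theorem 2. Choose $\omega$ by (10). For $j\in J$ we obtain

$$X_j=X_j^0+T_{q_j}\big(U_j'+\Delta U_j''\Delta^{\mathrm T}\big)T_{q_j}^{\mathrm T},$$

with $U_j''\in\mathcal N_{n-1-e_j}$ bounded. Thus the hypotheses of Theorem 1(c) hold with $\sigma=1$ when $e_j\le K$. Those of Theorem 1(b) hold when $e_j>K$.

*Step 5: the other constraints.* Let $i\notin J$. The $H_{ik}$ are bounded and $H_{i0}\ge1$, so (7) holds with $e=0$. The matrix $U:=X_i-X_i^0\in\mathcal N_n$ is bounded. By (3) and Lemma 1(4),

$$\|U\mathbf 1\|\le\|y_i\|+O\big(s_i(p)^{1/2}\big).$$

If $s_i(p^0)>0$, then $y_i$ is bounded and $s_i(p)\ge\delta$. If $s_i(p^0)=0$, then $\Theta_iP=0$, so $y_i=g(i)$ obeys (11), while $s_i(p)\ge\gamma\|h\|$. In both cases $\|U\mathbf 1\|=O(s_i(p)^{1/2})$. This is (6) with $\sigma=s_i(p)$.

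A single $R$ therefore serves for all $p\in\mathcal F_n$, and Theorem 1 supplies $F$. **Q.E.D.**

## V. Limits of Sharing

In this section we derive a lower bound for arbitrary LMI formulations and use it to determine the cost of adjustable bounds. We need two standard facts.

**Proposition 2:**

1. (Semidefinite duality [13].) Let $A$ be an affine symmetric-matrix-valued function that is positive definite at some point. Every affine function that is non-negative on $\{A\succeq0\}$ equals $\operatorname{tr}(BA)+c$ for some $B\succeq0$ and $c\ge0$.
2. (Semialgebraic choice and Puiseux expansion [14].) A semialgebraic family of nonempty sets indexed by $\tau\in(0,\tau_0)$ has a semialgebraic selection. On some interval $(0,\epsilon_0)$, this selection is a convergent Laurent series in a root of $\tau$, with finitely many negative powers.

A *test* for $\mathcal C\subseteq\mathbb R^s$ is a triple $(f,j,l)$. Here $j,l\ge0$ are integers, and $f[\xi]$ is a polynomial in $\tau$ that depends affinely on $\xi$ and is non-negative on a fixed interval $[0,\tau_0]$ for all $\xi\in\mathcal C$. We say that $\xi$ *passes* the test if $f[\xi]$ vanishes at $\tau=0$ to order greater than $j$.

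A sequence of tests $(f_k,j_k,l_k)$ is *triangular* if, for each $k$, each sufficiently small $\epsilon>0$ and each set $Y$ of $l_k$ points in $(0,\epsilon)$, there is a *witness* $\xi\in\mathcal C$ such that

- $\xi$ passes all earlier tests;
- $f_k[\xi]$ has order exactly $j_k$ at zero and vanishes on $Y$.

**Lemma 4:** For any triangular sequence of tests, $s+\nu(\mathcal C)+1\ge\sum_k(l_k+1)$.

*Proof.* Take a formulation (2) and restrict $A$ to the affine hull of its feasible set. The kernel of $A$ at a relative interior point is contained in its kernel at every point of this hull. Remove that common kernel and append a diagonal entry equal to one. The feasible set is unchanged, and the LMI is now strictly feasible.

By Proposition 2, there are symmetric matrices $V_k(\tau)$, given by Puiseux series on some $(0,\epsilon_0)$, such that

$$f_k[\xi](\tau)=\operatorname{tr}\big(V_k(\tau)A(\xi,z)V_k(\tau)\big)$$

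at every feasible $(\xi,z)$.

Let $\mathcal L_k$ be spanned by the matrices $A(\xi,z)\succeq0$ for which $\xi$ passes the tests before $k$ and $f_k[\xi]$ has order at least $j_k$. These spaces decrease with $k$, and their dimensions are at most $s+a+1$.

For a generator $A$ of $\mathcal L_k$, put $G(\tau):=A^{1/2}V_k(\tau)$. Its squared Frobenius norm is $f_k[\xi](\tau)$. Hence $\tau^{-j_k/2}G(\tau)$ is a bounded Puiseux series and has a limit $G_0$ as $\tau\downarrow0$. It follows that

$$(\Lambda_kA)(\tau'):=\lim_{\tau\downarrow0}\tau^{-j_k/2}\operatorname{tr}\big(V_k(\tau)AV_k(\tau')\big)$$

defines a linear map from $\mathcal L_k$ to the analytic functions on $(0,\epsilon_0)$. On a generator its value is $\operatorname{tr}(G_0^{\mathrm T}G(\tau'))$. If $\xi$ passes test $k$, then $G_0=0$, so $\Lambda_k$ vanishes on $\mathcal L_{k+1}$.

For a witness, $\Lambda_kA$ vanishes on $Y$ because $G$ does. It is not the zero function, since

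$$(\tau')^{-j_k/2}(\Lambda_kA)(\tau')\to\operatorname{tr}(G_0^{\mathrm T}G_0)>0\qquad\text{as }\tau'\downarrow0 .$$

Suppose the range of $\Lambda_k$ had dimension at most $l_k$. By analyticity, we could choose $l_k$ points of $(0,\epsilon)$ at all of which only its zero member vanishes. A witness for these points gives a contradiction. Thus $\Lambda_k$ has rank at least $l_k+1$. Summing along the chain of spaces proves the lemma. **Q.E.D.**

For given bands and $0\le r<n$, let $\mathcal A$ be the cone of all

$$(p,L_1,U_1,\dots,L_m,U_m)\in\mathcal P_n\times\mathcal P_r^{2m}$$

that satisfy (1). Put $\mu:=m(r+1)$.

**Theorem 4:** There is an absolute constant $C$ such that, for every choice of bands,

$$\mu\Big(n-2-\frac r2\Big)+\Big\lfloor\frac{(n-r-1)^2}4\Big\rfloor\ \le\ \nu(\mathcal A)\ \le\ \mu n+C\big(\mu(r+1)+n^2+n^{3/2}\mu^{1/2}\big).$$

In particular, $\nu(\mathcal A)=\Theta(n^2+\mu n)$ for $n\ge6$. Moreover, $\nu(\mathcal A)\sim\mu n$ when $(r+1)/n\to0$ and $n/\mu\to0$.

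*Proof. Lower bound.* Subtracting $L_1$ from $p$ and from all the bounds changes no slack. We therefore work on the section $L_1=0$, which needs no more auxiliary variables than $\mathcal A$. It has $s=(n-r)+2\mu$ coordinates. Witnesses are moved into it by that subtraction.

Put $l_j:=\lfloor(n-1-j)/2\rfloor$. For $i=m,m-1,\dots,1$, list the following tests in the order shown, with $j$ increasing within each row. In the last column, $w(x)=\prod_{\tau\in Y}(x-x_\tau)^2$, where $x_\tau=b_i-\tau$ in the first row and $x_\tau=a_i+\tau$ in the others.

| Polynomial in $\tau$ | Order $j$ | Number of points | Witness |
|---|---|---|---|
| $(U_i-p)(b_i-\tau)$ | $0$ | $l_r$ | $p=(x-c)w$, $U_i=0$ |
| $(U_i-p)(a_i+\tau)$ | $0,\dots,r-1$ | $l_j$ | $p=(x-b_i)(x-a_i)^jw$, $U_i=0$ |
| $(p-L_i)(a_i+\tau)$ | $0,\dots,r$ | $l_j$ | $p=(x-a_i)^jw$, $L_i=0$ |

Here $c>b_i$ is chosen close to $b_i$ after $Y$ is given. For $i=1$, continue the last row through $j=r+1,\dots,n$, with $\lfloor(n-j)/2\rfloor$ points. End with the test $(1,0,0)$, whose witness is the origin.

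Each displayed $p$ has degree at most $n$. It satisfies the constraint being tested and has the required zeros. It remains to choose the other bounds so that all earlier tests are passed.

On a band $[a,b]$, let $L^*\in\mathcal P_r$ interpolate $p$ at $a$ with multiplicity $r+1$. Let $U^*\in\mathcal P_r$ interpolate $p$ at $a$ with multiplicity $r$ and at $b$ once. In divided differences, with $a^{(k)}$ denoting $k$ copies of $a$,

$$p-L^*=p[a^{(r+1)},x]\,(x-a)^{r+1},\qquad U^*-p=p[a^{(r)},b,x]\,(x-a)^r(b-x). \tag{12}$$

If the derivative $p^{(r+1)}$ is non-negative on the band, these bounds are valid and pass all of that band's tests in the table.

Every displayed $p$ is monic with real zeros. In the last two rows the zeros are at most $b_i$, so all derivatives of $p$ are non-negative on $[b_i,\infty)$. In the first row, the zeros of $p'$ lie strictly below $b_i$ when $c=b_i$, and hence also for $c$ close to $b_i$. So again $p^{(r+1)}\ge0$ on $[b_i,\infty)$. We may therefore use $L^*$ and $U^*$ on every band to the right of band $i$. On bands to its left, use any valid constant bounds. Do the same for $L_i$ in the first two rows.

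In the third row take $U_i=U^*$, and let $d=\deg p$. If $d\le r$, then $U^*=p$. Otherwise, as $\epsilon\to0$, $p$ tends to $(x-a_i)^d$. The second divided difference in (12) then tends, uniformly on the band, to

$$\sum_{k=0}^{d-r-1}(b_i-a_i)^{d-r-1-k}(x-a_i)^k>0 .$$

Thus $U^*$ is valid for small $\epsilon$, and the witness passes the tests in the first two rows.

The sequence is triangular. Since $\sum_{k=0}^d\lfloor k/2\rfloor=\lfloor d^2/4\rfloor$, Lemma 4 gives

$$\nu(\mathcal A)\ge2m\sum_{j=0}^rl_j+\Big\lfloor\frac{(n-r-1)^2}4\Big\rfloor .$$

The stated bound follows from $2l_j\ge n-2-j$.

*Upper bound.* Let $h$ consist of the terms of $p$ of degree greater than $r$. Each of the $2m$ slacks has the form $\pm h+B$ with $B\in\mathcal P_r$. Fix a band, a sign and $h\ne0$. The set of $B$ that make this slack non-negative is closed, convex and free of lines. It is therefore the sum of its recession cone and the convex hull of its extreme points [15, Theorem 18.5].

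At an extreme point, the slack has at least $r+1$ zeros in the band, counted with multiplicity. Otherwise we could add or subtract a small multiple of the product of the corresponding linear factors. Thus $-B$ interpolates $\pm h$ at $r+1$ nodes in the band, and Newton's interpolation formula gives $\|B\|\le C_0\|h\|$, with $C_0$ depending only on $n$. Every non-negative slack can consequently be written as

$$(\pm h+B')+B'',\qquad B',B''\in\mathcal P_r,\quad\|B'\|\le C_0\|h\|, \tag{13}$$

with both summands non-negative on the band. This also holds for $h=0$, with $B'=0$.

Rescale each band to $[-1,1]$. Let $\mathcal B$ be the compact set of all $2m$-tuples of non-negative first summands in (13) with $\|h\|=1$. By Rolle's theorem, the number of zeros of a component is at most $r+1$ plus the number of zeros of $h^{(r+1)}$ in its band. The latter numbers total at most $4n$. Theorem 2 thus applies with $\kappa=2\mu+4n$ and $\chi=\kappa/K$. If $K\ge2(r+1)$, it also applies with $\chi=8n/K$.

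Introduce the polynomials $B''$ as auxiliary variables. Enforce their non-negativity by Gram matrices in $\mathcal G_r$, and require the tuple of slacks minus the $B''$ to lie in the cone of Theorem 2. By (13) this describes $\mathcal A$ exactly. Hence

$$\nu(\mathcal A)\le(2\mu+4n)(n/2+6K+3)+5\chi n^2+1+2\mu+mr^2/2 .$$

Let $K^*:=\max\{2(r+1),\,n^{3/2}\mu^{-1/2}\}$. If the power of two in $[K^*,2K^*)$ is less than $n$, use it as $K$, with $\chi=8n/K$. Otherwise $K^*>n/2$. In that case take $K\in[n/2,n)$ and $\chi=\kappa/K$, so that the whole bound is $O(\mu K^*+n^2)$. Either choice gives the stated upper bound.

Finally, for $n\ge6$ we have $n-2-r/2\ge n/4$, and at least one of $\mu$ and $n-r-1$ is at least $n/2$. This gives the order of $\nu(\mathcal A)$. The asymptotic statement follows directly from the two bounds. **Q.E.D.**

Lemma 4 also shows that the exponent in Theorem 3 cannot be lowered for any strictly feasible mask.

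**Corollary 1:** Suppose that some polynomial satisfies a given piecewise constant mask strictly. Then $\nu(\mathcal F_n)\ge cn^2$ for all large $n$, where $c>0$ depends on the mask.

*Proof.* Let $p^0$ be that polynomial. Choose a band with midpoint $x_0$, length $\ell$ and lower level $L$. Put $N:=\lfloor(n-\deg p^0)/2\rfloor$ and $k:=\lfloor N\ell^2/32\rfloor$. We use the maximally flat polynomial of Herrmann [16],

$$\psi(x):=\sum_{i=k}^N\binom Niy^i(1-y)^{N-i},\qquad y=(x-x_0)^2/4 .$$

On $[-1,1]$ we have $0\le\psi\le1$ and $\psi=(x-x_0)^{2k}u$, with $u\ge0$ and $u(x_0)>0$. Outside the interior of the band, $y\ge\ell^2/16$, so Chebyshev's inequality gives $\psi\to1$ uniformly there as $n\to\infty$. For large $n$, the polynomial $p=L+(p^0-L)\psi$ therefore satisfies the chosen lower constraint, and it satisfies every other constraint strictly.

Consider the tests $\big((p-L)(x_0+\tau),\,2i,\,k-i\big)$ for $i=0,\dots,k$. For small $\epsilon$, witnesses are obtained by replacing the factor $(x-x_0)^{2k}$ of $\psi$ with $(x-x_0)^{2i}\prod_{\tau\in Y}(x-x_0-\tau)^2$. Lemma 4 gives $\nu(\mathcal F_n)\ge\binom{k+2}2-n-2$. **Q.E.D.**

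## VI. Applications

We return to the two classes of design problems considered in [1].

### A. FIR Filter Design

*Example 1:* Take a staircase mask with $m=n^2$ bands. Separate Gram matrices use about $n^4/2$ auxiliary variables. If the levels are design variables, as when a weighted sum of band ripples is minimized, the minimum for the constraint set is $(1+o(1))n^3$ by Theorem 4. If the levels are prescribed, $350n^2$ variables suffice. The same number suffices when the whole mask is scaled by a single variable $\zeta>0$, as in [1], since one need only multiply the constant term of the LMI by $\zeta$. $\square$

For fixed masks with polynomial roll-off sections, the dependence on $m$ disappears after an arbitrarily small vertical displacement of the pieces.

**Corollary 2:** Let $L_i,U_i\in\mathcal P_r$ be given, with $r\le n$, and add a constant to each of these $2m$ polynomials. For Lebesgue-almost every choice of the constants, the set of $p\in\mathcal P_n$ satisfying (1) has $\nu=O((r+1)n^2)$, with an absolute implied constant.

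*Proof.* If a feasible $p$ touches a bound, the constant added to that bound equals the minimum or maximum, over the band, of the difference between $p$ and the original bound. This is a Lipschitz function of $p$. A Lipschitz image of $\mathbb R^{n+1}$ in $\mathbb R^{n+2}$ is null. So for almost all constants, no feasible $p$ touches more than $n+1$ bounds. We may also assume that the $2m$ bounds are distinct polynomials.

If $\deg p>r$, Rolle's theorem bounds the total number of zeros of the slacks by $(r+1)(n+1)+4n$. If $\deg p\le r$, at most one slack vanishes identically, and each other slack has at most $r$ zeros, so the same bound holds. Apply Theorem 2 to the compact set of feasible slack tuples, with this value of $\kappa$, $K\in[n/2,n)$ and $\chi=2\kappa/n$. **Q.E.D.**

### B. Beamformer Design

The beam pattern of a uniform linear array with $n+1$ elements is a real trigonometric polynomial of degree $n$ in the spatial frequency, with both sine and cosine terms. Its bands are closed arcs of the circle with positive lengths and disjoint interiors.

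**Corollary 3:** For any given constant upper and lower levels on such arcs, the feasible trigonometric polynomials of degree at most $n$ have an LMI formulation with at most $1400n^2$ auxiliary variables.

*Proof.* On a half-band with center $\theta_0$ and length $\ell\le\pi$, substitute $\tan((\theta-\theta_0)/2)=\pm t\tan(\ell/4)$, with the sign that sends the band edge to $t=1$. Multiply each slack by $(1+t^2\tan^2(\ell/4))^n$. The result lies in $\mathcal P_{2n}$, and signs and multiplicities are preserved.

The proof of Theorem 3 used the following facts about the responses: they form a space of dimension $n+1$ containing the constants, and a response or its derivative has at most $n$ zeros unless it vanishes identically. These facts now hold with $2n$ in place of $n$. The edge slacks change only by fixed positive factors. The proof therefore gives $350(2n)^2$. **Q.E.D.**

## VII. Concluding Remarks

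The $mn^2$ auxiliary variables of the band-by-band formulation can be reduced to order $n^2$ for fixed constant levels and to order $n(n+m)$ for adjustable ones. Neither order can be improved in general. For adjustable polynomial bounds and a growing number of bands, the formulation of [1] has the optimal order precisely when the degree of the bounds is proportional to $n$.

These results concern descriptions of the feasible set and do not establish faster design algorithms. The matrix size in our constructions comes from compactness arguments and may be very large, and we have not optimized the numerical constants. It remains open whether the same counts can be attained with matrices of polynomial size, and whether the exceptional set in Corollary 2 can be removed.
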